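# The Decidable Fragments of Data-Free Nfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nfer is a rule-based Runtime Verification language that derives labeled time intervals from event traces using eleven temporal operators. Its satisfiability problem is undecidable even without data. This work determines which operators are responsible.

We classify all 2048 operator fragments of data-free nfer, with cycles permitted. Satisfiability is undecidable exactly when the fragment has **before**, **unless contain**, and at least one of **meet** and **overlap**. In every other fragment, specifications can be compiled to finite automata, so satisfiability and equivalence are decidable. The compilation also applies to data-free specifications using all eleven operators, provided that no **meet** or **overlap** rule lies on a cycle.

## 1 Introduction

Nfer is a language for summarizing event traces, such as spacecraft telemetry, as hierarchies of labeled intervals [10]. Its inclusive rules combine two intervals using one of eight operators. Its exclusive rules use one of three further operators to test that an interval is absent. Inclusive rules may depend on each other cyclically.

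Kauffman, Larsen, and Zimmermann [11] introduced the data-free fragment of nfer and studied its satisfiability problem, which asks whether some trace produces an interval with a given label. They proved it undecidable, and they recovered decidability by forbidding either all exclusive rules or all cycles. Their positive results therefore do not cover any specification that uses both negation and recursion.

We ask *which operators make the combination of negation and recursion undecidable*, and we give a complete answer for data-free nfer. There are exactly two minimal undecidable operator sets:

- **before**, **unless contain**, and **meet**;
- **before**, **unless contain**, and **overlap**.

There are exactly three maximal decidable ones. They omit, respectively, **before**, **unless contain**, or both **meet** and **overlap**. The same border separates the fragments that only define regular properties from those that do not.

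The hardest case is the last of the three, for which we prove a stronger statement: it suffices to keep **meet** and **overlap** out of *cycles*. Such specifications can still recursively extend, intersect, and cut intervals, and they can negate the results. Their evaluation can take unboundedly many iterations. However, we show that boundedly many iterations suffice for the intervals crossing any one point in time, once the other intervals are given. This is enough to express the fixed point in monadic second-order logic (MSO).

These results give a syntactic test for when a recursive data-free specification can be checked for satisfiability, compared with a revised version, and monitored with finite state. Our decision procedures use a well-quasi-ordering, and we obtain no complexity bounds for them.

### 1.1 Related Work on Fragments of Interval Languages

The closest work is [11]. Its undecidability proof uses **before**, **meet**, **coincide**, and **unless contain**, and so applies to 128 operator fragments. Its result on inclusive rules concerns another 256.¹ We settle the remaining 1664, and our proofs cover all 2048. We borrow two ideas from [11]: using **unless contain** to isolate neighboring events, and translating a single rule into first-order logic. The evaluation problem with data is treated in [12].

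Classification by operators is well established for Halpern and Shoham's logic [7], for example over finite orders [1]. Its Horn fragments have also been studied [2]. There, a model may label intervals freely. In nfer only the events are free, and all other labels are derived by least fixed points.

Grohe and Schwandtner [6] proved that Datalog programs are uniformly bounded on unlabeled linear orders. Our Lemma 3 is a version of this for finite orders with labels and backward pointers, obtained from the theorems of Higman and Kruskal [9, 13]. Proving regularity through well-quasi-orders is a classical idea [5]. Lemma 4 adapts the usual encoding of graphs of bounded linear clique-width by words (see [4]). Our undecidability proof follows the familiar strategy of recognizing invalid computations [8].

¹ We do not rely on that result. As printed, Algorithm 1 of [11] accepts the rules $A\leftarrow a\ \mathbf{before}\ b$ and $\eta_T\leftarrow A\ \mathbf{coincide}\ a$. These are unsatisfiable, because $A$-intervals have positive duration and $a$-intervals do not.

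## 2 Data-Free Nfer

We follow the definitions of [11]. Let $\Sigma$ be a finite set of event identifiers and $\mathcal I\supseteq\Sigma$ a finite set of interval identifiers. A *trace* is a nonempty finite sequence of events $(a,t)\in\Sigma\times\mathbb N$ with nondecreasing timestamps.

An *interval* is a triple $(X,s,e)\in\mathcal I\times\mathbb N\times\mathbb N$ with $s\le e$. We also call $(s,e)$ an $X$-interval. It is *atomic* if $s=e$. A *pool* is a set of intervals.

### 2.1 Syntax

A *rule* has the form $Z\leftarrow X\ \mathrm{op}\ Y$, where $X,Y,Z\in\mathcal I$ and op is an operator from Table 1. The first eight operators are *inclusive* and the last three are *exclusive*.

**Table 1.** The operators, for an $X$-interval $(s_1,e_1)$ and a $Y$-interval $(s_2,e_2)$.

| Operator | Condition | Result |
|---|---|---|
| **before** | $e_1<s_2$ | $(s_1,e_2)$ |
| **meet** | $e_1=s_2$ | $(s_1,e_2)$ |
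| **during** | $s_2\le s_1\wedge e_1\le e_2$ | $(s_2,e_2)$ |
| **coincide** | $s_1=s_2\wedge e_1=e_2$ | $(s_1,e_1)$ |
| **start** | $s_1=s_2$ | $(s_1,\max(e_1,e_2))$ |
| **finish** | $e_1=e_2$ | $(\min(s_1,s_2),e_1)$ |
| **overlap** | $s_1<e_2\wedge s_2<e_1$ | $(\min(s_1,s_2),\max(e_1,e_2))$ |
| **slice** | $s_1<e_2\wedge s_2<e_1$ | $(\max(s_1,s_2),\min(e_1,e_2))$ |
| **unless after** | $s_1>e_2$ | $(s_1,e_1)$ |
| **unless follow** | $s_1=e_2$ | $(s_1,e_1)$ |
| **unless contain** | $s_1\le s_2\wedge e_2\le e_1$ | $(s_1,e_1)$ |

The *dependency graph* of a finite list of rules has an edge from one rule to another if the left-hand identifier of the first occurs on the right-hand side of the second. The list is a *specification* if no exclusive rule lies on a cycle, where self-loops count as cycles. For a set $O$ of operators, $\mathrm{nfer}(O)$ is the class of specifications that only use operators from $O$.

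### 2.2 Semantics

An inclusive rule produces its result, labeled $Z$, for every $X$-interval and $Y$-interval in the pool that satisfy its condition. An exclusive rule produces its result for every $X$-interval $i_1$ for which *no* $Y$-interval $i_2\ne i_1$ satisfies its condition. The inequality compares triples, so it only matters if $X=Y$.

Evaluation starts from the pool containing $(a,t,t)$ for each event $(a,t)$. The strongly connected components of the dependency graph are then processed in topological order. There are two kinds:

- A single exclusive rule is applied once, and its results are added to the pool.
- A set $C$ of inclusive rules replaces the pool by its *$C$-closure*, the least superset that is closed under the rules in $C$.

The *satisfiability problem* asks, given $\Sigma$, a specification, and a target identifier $\eta_T$, whether the final pool contains an $\eta_T$-interval for some trace. The *equivalence problem* asks whether two specifications over $\Sigma$ produce the same $\eta_T$-intervals on every trace.

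### 2.3 Regular Specifications

Rules only compare and copy timestamps. We may therefore rename the distinct timestamps of a trace to $1,\dots,n$ and view the trace as a word $w\in\Gamma^+$, where $\Gamma=2^\Sigma\setminus\{\varnothing\}$. Position $p$ *carries* $a$ if $a\in w_p$.

A *query* assigns to each word $w$ a set of pairs $(s,e)$ with $1\le s\le e\le|w|$. It is *regular* if it is defined by an MSO formula $\varphi(x,y)$ over the order and the predicates "carries $a$". A specification is regular if, for each identifier $X$, the $X$-intervals of the final pool form a regular query. A class of specifications is *effectively regular* if such formulas can be computed from each of its members.

By the Büchi–Elgot–Trakhtenbrot theorem (see [3]), MSO formulas over finite words and finite automata can be effectively translated into each other, with free variables represented by marks on positions. In particular, MSO satisfiability over finite words is decidable.

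## 3 Satisfiability of the Operator Fragments

Our main result is the following dichotomy.

**Theorem 1.** *Let $O$ be a set of operators of data-free nfer.*

1. *Suppose $O$ contains **before**, **unless contain**, and at least one of **meet** and **overlap**. Then satisfiability and equivalence are undecidable for $\mathrm{nfer}(O)$, and $\mathrm{nfer}(O)$ contains a specification that is not regular.*
2. *Otherwise, $\mathrm{nfer}(O)$ is effectively regular, and both problems are decidable for it.*

We treat the undecidable fragments first and then turn to the decidable ones.

### 3.1 Satisfiability with Three Operators is Undecidable

**Theorem 2.** *Let $\oplus$ be **meet** or **overlap**. Satisfiability is undecidable for $\mathrm{nfer}(\{\mathbf{before},\mathbf{unless\ contain},\oplus\})$.*

We reduce from the halting problem for two-counter machines. The difficulty is that **before** and **overlap** do not move endpoints exactly. A **before** rule moves an endpoint by at least one position, while overlapping with a short interval moves it by at most one. Alternating the two is still enough to detect that one counter value exceeds another. We use this to mark errors, and we then ask for an error-free run.

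A machine is given by a finite set $\Delta$ of transitions, an initial transition $\delta_I$, and a set of final transitions. Each transition $\delta$ has a source state, a target state, an effect $d_\delta\in\{-1,0,1\}^2$, and a set $Z_\delta\subseteq\{1,2\}$ of counters that it tests for zero. An *accepting run* is a sequence $\delta_0v_0\delta_1\cdots v_{k-1}\delta_k$ with $k\ge1$ and $v_i\in\mathbb N^2$ such that:

- (R1) $\delta_0=\delta_I$ and $\delta_k$ is final;
- (R2) the target of $\delta_i$ is the source of $\delta_{i+1}$, for $i<k$;
- (R3) $v_i(j)=0$ for $i<k$ and $j\in Z_{\delta_i}$;
- (R4) $v_i=v_{i-1}+d_{\delta_i}$ for $0<i<k$.

Halting of two-counter machines started with zero counters is undecidable [15]. Hence so is the existence of an accepting run: prepend a transition that tests both counters, and append a final transition to the halting state. By counting steps modulo 3 in the states, we may also assume that every transition has a *phase* in $\mathbb Z_3$, and that (R2) forces the phase to increase by one in each step.

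Let $\Sigma=\Delta\cup\{c_1,c_2\}$. A *marker* is a position that carries a transition. The value of counter $j$ between two consecutive markers is the number of positions strictly between them that carry $c_j$.

We use three abbreviations.

- $X\setminus Y$ stands for $X\ \mathbf{unless\ contain}\ Y$. The two identifiers will always differ, so a $Y$-interval also excludes an $X$-interval with the same endpoints.
- Nested expressions stand for several rules with fresh intermediate identifiers. The rule $Z\leftarrow X$ means $Z\leftarrow X\setminus\mathtt{NONE}$, where $\mathtt{NONE}$ labels no interval.
- If $A$ labels only atomic intervals, then $A^1=A$ and $A^{k+1}=A^k\ \mathbf{before}\ A$. An interval contains an $A^k$-interval iff it contains at least $k$ positions labeled $A$.

The first set of rules, $D_1$, labels the markers and some short intervals. Let $h=2$ if $\oplus$ is **meet** and $h=3$ if it is **overlap**. For all $j\in\{1,2\}$, $i\in\mathbb Z_3$, and transitions $\delta$ of phase $i$, it contains

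$$M\leftarrow\delta,\qquad M_i\leftarrow\delta,\qquad P_j\leftarrow M,\qquad P_j\leftarrow c_j,$$

$$\mathtt{STEP}_j\leftarrow P_j^h\setminus P_j^{h+1},\qquad \mathtt{LAST}_{j,i}\leftarrow(P_j^{h-1}\ \mathbf{before}\ M_i)\setminus P_j^{h+1}.$$

The $\mathtt{STEP}_j$-intervals are those spanning exactly $h$ consecutive $P_j$-positions. The $\mathtt{LAST}_{j,i}$-intervals are the $\mathtt{STEP}_j$-intervals that end at a marker of phase $i$.

The second set, $D_2$, compares counter values. For each transition $\delta$ of phase $i$, each counter $j$, and each $g\in\{0,1,2\}$, it contains the following rules, with fresh identifiers $Y_0,Y_1,Y_2$:

$$Y_0\leftarrow\delta,\qquad Y_0\leftarrow(P_j\ \mathbf{before}\ Y_0)\oplus\mathtt{STEP}_j,$$

$$Y_1\leftarrow P_j\ \mathbf{before}\ Y_0,\qquad Y_2\leftarrow P_j\ \mathbf{before}\ Y_1,$$

$$\mathtt{LEFT}[\delta,j,g]\leftarrow\big((M_{i-1}\ \mathbf{before}\ Y_g)\oplus\mathtt{LAST}_{j,i+1}\big)\setminus M^4.$$

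The only cycle comes from the second rule, and it consists of two inclusive rules.

For $\delta$ of phase $i$, a *$\delta$-triple* consists of three consecutive markers $l<m<r$ such that $m$ carries $\delta$, and $l$ and $r$ carry transitions of phases $i-1$ and $i+1$, respectively. We write $\lambda_j$ for the value of counter $j$ between $l$ and $m$, and $\rho_j$ for its value between $m$ and $r$.

**Lemma 1.**

1. *In any word, if $l<m<r$ is a $\delta$-triple with $\lambda_j\ge\rho_j+g$, then $(l,r)$ is a $\mathtt{LEFT}[\delta,j,g]$-interval.*
2. *Suppose that every marker carries exactly one transition and that the phase increases by one from each marker to the next. Then every $\mathtt{LEFT}[\delta,j,g]$-interval contains a $\delta$-triple with $\lambda_j\ge\rho_j+g$.*

*Proof.* All endpoints involved are $P_j$-positions, so in this proof we number those positions consecutively. A triple then has $\lambda_j=m-l-1$ and $\rho_j=r-m-1$. For either choice of $\oplus$, Table 1 gives two facts about an interval $(s,e)$ with $s<e$.

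- (a) If position $e+1$ exists, then a $\mathtt{STEP}_j$-interval ends there, and combining $(s,e)$ with it yields $(s,e+1)$.
- (b) If $(s,e)$ matches a $\mathtt{STEP}_j$-interval ending at $p$, then $s<p\le e+1$, and the result is $(s',\max(e,p))$ for some $s'\le s$.

1.) By (a) and induction, $(m-t,m+t)$ is a $Y_0$-interval for $0\le t\le\rho_j$. Since $m-\rho_j-g>l$, we obtain the $Y_g$-interval $(m-\rho_j-g,r-1)$, and the subsequent **before** rule yields $(l,r-1)$. By (a), the $\mathtt{LAST}_{j,i+1}$-interval ending at $r$ extends this to $(l,r)$. That interval contains only three markers, so it is not excluded.

2.) By (b) and induction on derivations, for each $Y_0$-interval $(s,e)$ there are a marker $m$ carrying $\delta$ and a number $t\ge0$ with

$$s\le m-t\qquad\text{and}\qquad m\le e\le m+t.$$

So each interval produced by $M_{i-1}\ \mathbf{before}\ Y_g$ has the form $(l,e)$, where $l$ has phase $i-1$ and, for some such $m$ and $t$, we have $l\le m-t-g-1$ and $m\le e\le m+t$. By (b), a matching $\mathtt{LAST}_{j,i+1}$-interval ends at a marker $r$ of phase $i+1$ with $l<r\le m+t+1$.

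The result contains $l$, $m$, and $r$, which are distinct because their phases differ. If it is not excluded, it contains no other marker. The first of the three is $l$, and the marker following $l$ has phase $i$. Hence $l<m<r$ is a $\delta$-triple, and $\lambda_j\ge t+g\ge\rho_j+g$. ∎

For example, on the word $\delta'c_1c_1\delta c_1\delta''$ with consecutive phases, the rules for $j=g=1$ produce the $Y_0$-intervals $(4,4)$ and $(3,5)$, the $Y_1$-interval $(2,5)$, and finally $(1,6)$.

Reversing time exchanges the operands of **before** and of **meet**, and it leaves **overlap** and **unless contain** unchanged. We add to $D_2$ the mirror images of the rules for $\mathtt{LAST}$, $Y_0$, $Y_1$, $Y_2$, and $\mathtt{LEFT}$, using fresh identifiers and exchanging the phases $i-1$ and $i+1$. They define identifiers $\mathtt{RIGHT}[\delta,j,g]$ for which Lemma 1 holds with $\lambda_j$ and $\rho_j$ exchanged.

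The last set, $D_3$, collects the errors and defines the target:

$$\begin{aligned}
\mathtt{ERR}&\leftarrow\delta\setminus(\delta\setminus\delta')&&\text{for }\delta\ne\delta',\\
\mathtt{ERR}&\leftarrow(\delta\ \mathbf{before}\ \delta')\setminus M^3&&\text{if the target of }\delta\text{ is not the source of }\delta',\\
\mathtt{ERR}&\leftarrow(\delta\ \mathbf{before}\ c_j)\setminus M^2&&\text{for }j\in Z_\delta,\\
\mathtt{ERR}&\leftarrow\mathtt{LEFT}[\delta,j,1-d_\delta(j)]&&\text{for all }\delta,j,\\
\mathtt{ERR}&\leftarrow\mathtt{RIGHT}[\delta,j,1+d_\delta(j)]&&\text{for all }\delta,j,\\
\eta_T&\leftarrow(\delta_I\ \mathbf{before}\ \delta)\setminus\mathtt{ERR}&&\text{for final }\delta.
\end{aligned}$$

*Proof of Theorem 2.* We show that $D_1\cup D_2\cup D_3$ is satisfiable iff the machine has an accepting run. Note that $\rho_j\ne\lambda_j+d_\delta(j)$ holds iff $\lambda_j\ge\rho_j+1-d_\delta(j)$ or $\rho_j\ge\lambda_j+1+d_\delta(j)$.

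Given an accepting run, replace each $v_i$ by $c_1^{v_i(1)}c_2^{v_i(2)}$ and put each event at its own position. The first kind of error rule produces nothing on this word. The second and third produce nothing by (R2) and (R3). The fourth and fifth produce nothing by (R4) and Lemma 1.2. Thus the whole word is an $\eta_T$-interval.

Conversely, consider an $\eta_T$-interval in an arbitrary word. It contains no $\mathtt{ERR}$-interval. By the first kind of error rule, each marker in it carries exactly one transition. These transitions and the counter values between them form a sequence satisfying (R1). A violation of (R2) or (R3) would produce an error of the second or third kind inside the interval, so both conditions hold.

By (R2), any three consecutive markers in the interval form a $\delta$-triple, where $\delta$ is the middle transition. By Lemma 1.1, a violation of (R4) would produce an error spanning exactly such a triple. Hence the sequence is an accepting run. ∎

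### 3.2 Specifications without Unless Contain are Regular

The reduction uses **unless contain** to find neighboring positions. We now show that the other two exclusive operators cannot replace it.

**Theorem 3.** *The data-free specifications without **unless contain** are effectively regular. The defining formulas can be chosen first-order.*

The proof eliminates recursion. We prove the elimination lemma for structures that are richer than words, since Section 3.3 needs them.

**Definition 1.** Fix finitely many unary predicate symbols and binary symbols $F_1,\dots,F_r$, where $r\ge0$. A *pointer word* is a nonempty finite linear order, with its relations $\le$ and $<$, together with an interpretation of these symbols such that each set $\{p:F_j(p,q)\}$ is an initial segment of $\{p:p<q\}$.

If the universe is $\{1,\dots,n\}$, this says that $F_j(p,q)$ holds iff $p\le f_j(q)$, for a pointer $f_j(q)\in\{0,\dots,q-1\}$. Every nonempty induced substructure of a pointer word is again a pointer word.

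We use the tree theorem in the following form [9, 13]. Consider terms over a finite ranked alphabet. Let $\trianglelefteq$ be the least relation such that $t\trianglelefteq f(u_1,\dots,u_k)$ holds whenever

- $t\trianglelefteq u_j$ for some $j$, or
- $t=f(t_1,\dots,t_k)$ and $t_j\trianglelefteq u_j$ for all $j$.

This relation is transitive and includes the subterm relation. The theorem states that every infinite sequence $t_0,t_1,\dots$ of terms has indices $i<i'$ with $t_i\trianglelefteq t_{i'}$.

**Lemma 2.** *In every infinite sequence of pointer words over a fixed signature, some member has a homomorphism to a later member.*

*Proof.* For a pointer word $A$ with universe $\{1,\dots,n_A\}$, let $\chi(q)$ be the set of unary predicates that hold at $q$, and let $f_0(q)=q-1$. Treat each value of $\chi$ as a symbol of rank $r+1$, and define

$$T_A(0)=\bot,\qquad T_A(q)=\chi(q)\big(T_A(f_0(q)),\dots,T_A(f_r(q))\big).$$

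By the tree theorem, the sequence has a member $A$ and a later member $B$ with $T_A(n_A)\trianglelefteq T_B(n_B)$. Every $T_A(q)$ is a subterm of $T_A(n_A)$. We may therefore define $\mu(q)$, for $0\le q\le n_A$, as the least $z$ with $T_A(q)\trianglelefteq T_B(z)$.

Let $q\ge1$. Then $\mu(q)\ge1$, because only $\bot$ embeds into $\bot$. The arguments of $T_B(\mu(q))$ are terms $T_B(z)$ with $z<\mu(q)$, so by minimality $T_A(q)$ embeds into none of them. Hence the root symbols agree and the arguments embed pairwise. In other words, $q$ and $\mu(q)$ satisfy the same unary predicates, and

$$\mu(f_j(q))\le f_j(\mu(q))\qquad\text{for }0\le j\le r.$$

For $j=0$, this shows that $\mu$ is strictly increasing. For $j\ge1$, it shows that $p\le f_j(q)$ implies $\mu(p)\le\mu(f_j(q))\le f_j(\mu(q))$. So $\mu$ is a homomorphism. ∎

A formula is *existential positive* if it is built from atoms, including equalities and *false*, using $\wedge$, $\vee$, and $\exists$. Such formulas are preserved by homomorphisms.

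A *positive system* has finitely many binary relation variables and, for each such variable $X$, an existential positive formula $\psi_X(x,y)$ that may mention all of them. At stage $0$, all variables are empty. At stage $t+1$, the variable $X$ is the relation that $\psi_X$ defines from stage $t$. The stages increase to the *least solution*. Repeated substitution gives an existential positive formula $\theta_X^t(x,y)$, without relation variables, that defines $X$ at stage $t$.

**Lemma 3.** *Given a positive system, one can compute a number $N$ such that stage $N$ is the least solution on every pointer word.*

*Proof.* Call $t$ *good* if stages $t$ and $t+1$ agree on all pointer words. Suppose that no $t$ is good. Then for each $t$ there are a pointer word $A_t$ and a pair $(a_t,b_t)$ that enters some variable for the first time at stage $t+1$. Restrict attention to infinitely many $t$ for which this variable is the same $X$, and mark $a_t$ and $b_t$ with two new unary predicates.

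Lemma 2 gives $t<u$ and a homomorphism from $A_t$ to $A_u$ that sends $(a_t,b_t)$ to $(a_u,b_u)$. It preserves $\theta_X^{t+1}$. Hence $(a_u,b_u)$ belongs to $X$ at stage $t+1\le u$, a contradiction.

It remains to decide whether a given $t$ is good. A counterexample is a pointer word with a pair that satisfies $\theta_X^{t+1}$ but not $\theta_X^t$. Write $\theta_X^{t+1}$ in prenex form with $v$ quantifiers. The pair and its witnesses induce a pointer word with at most $v+2$ elements, which is still a counterexample because $\theta_X^t$ is existential. So only finitely many structures need to be inspected, and we find $N$ by testing $t=0,1,2,\dots$ in turn. ∎

*Proof of Theorem 3.* We process the components in order and maintain two things:

- finitely many first-order definable unary predicates on positions;
- for each identifier $X$, a formula $\beta_X(x,y)$ that defines the current $X$-intervals and is existential positive in the order and these predicates.

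Initially, $\beta_a$ is $x=y\wedge a(x)$ for $a\in\Sigma$, and every other $\beta_X$ is *false*.

Consider an inclusive component $C$. For each inclusive operator, the statement that the condition holds and the result is $(x,y)$ is a positive combination $\kappa_{\mathrm{op}}$ of order atoms. Maxima and minima are expressed by case distinctions. The $C$-closure is therefore the least solution of the positive system

$$\psi_Z=\beta_Z\vee\bigvee_{(Z\leftarrow X\,\mathrm{op}\,Y)\in C}\exists s_1,e_1,s_2,e_2\,\big(X(s_1,e_1)\wedge Y(s_2,e_2)\wedge\kappa_{\mathrm{op}}\big).$$

A word with the maintained predicates is a pointer word with $r=0$. By Lemma 3, we can take $\theta_Z^N$ as the new $\beta_Z$.

Now consider an exclusive rule. For $Z\leftarrow X\ \mathbf{unless\ after}\ Y$, introduce the predicate $U(x)$, "no $Y$-interval ends before $x$", and add the disjunct $\beta_X(x,y)\wedge U(x)$ to $\beta_Z$. For **unless follow** with $X\ne Y$, do the same with $U(x)$ meaning "no $Y$-interval ends at $x$".

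For **unless follow** with $X=Y$, an atomic interval must not exclude itself. Keep the latter $U$, let $U'(x)$ mean "no non-atomic $Y$-interval ends at $x$", and add the disjunct

$$\beta_X(x,y)\wedge\big((x<y\wedge U(x))\vee(x=y\wedge U'(x))\big).$$

All new predicates are first-order definable from $\beta_Y$. After the last component, substituting their definitions gives the required formulas. ∎

### 3.3 Specifications without Meet and Overlap in Cycles are Regular

Next, we allow all eleven operators and restrict only the rules on cycles.

**Theorem 4.** *The data-free specifications in which no **meet** rule and no **overlap** rule lies on a cycle are effectively regular.*

Recursion cannot be eliminated here, as Section 4 will show. Instead, we define the closure of a pool as the intersection of its closed supersets. This quantifies over binary relations, which MSO cannot do in general. The proof therefore has three steps:

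1. We define the *width* of a set of intervals and show that MSO can quantify over sets of bounded width.
2. We show that closure under rules other than **meet** and **overlap** keeps the width bounded.
3. We restrict the intersection to supersets of that width.

**Definition 2.** A *cut* of $\{1,\dots,n\}$ is a number $c$ with $1\le c<n$. Positions $p\le c$ are *left* and the others are *right*. An interval *crosses* $c$ if its start is left and its end is right. A set of intervals has *width at most $k$* if, for every cut, its crossing intervals form a union of $k$ possibly empty rectangles $A\times B$.

We say that a pool has width at most $k$ if its $X$-intervals do for every identifier $X$.

**Lemma 4.**

1. *From a formula for a regular query, one can compute a $k$ such that the query has width at most $k$ on every word.*
2. *From $k$, one can compute an MSO formula $\mathrm{code}_k(\bar V,x,y)$, with a tuple $\bar V$ of set variables, that implies $x\le y$ and has the following property. On every word, every set of intervals of width at most $k$ equals $\{(s,e):\mathrm{code}_k(\bar V,s,e)\}$ for some value of $\bar V$.*

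*Proof.* 1.) Translate the formula to a deterministic automaton that reads words with $x$ and $y$ marked, and fix a cut. For each state $q$, let $A_q$ contain the left positions $s$ such that the left part, with $s$ marked as $x$, leads to $q$. Let $B_q$ contain the right positions $e$ such that the right part, with $e$ marked as $y$, is accepted from $q$. The crossing intervals are $\bigcup_q A_q\times B_q$, so the number of states is a suitable $k$.

2.) Let $S$ have width at most $k$. For $1\le c\le n$, call $s,s'\le c$ *$c$-equivalent* if $(s,e)\in S\Leftrightarrow(s',e)\in S$ for all $e>c$. There are at most $2^k$ classes, which we number arbitrarily for each $c$. Every $(c-1)$-class is included in a $c$-class. Annotate each position $p$ with:

- whether $(p,p)\in S$;
- the number of the $p$-class of $p$;
- the inclusion map from $(p-1)$-classes to $p$-classes;
- the set of $(p-1)$-classes whose members $s$ satisfy $(s,p)\in S$.

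The last two items are empty for $p=1$. The annotations come from a finite set that depends only on $k$, so a tuple $\bar V$ can represent them.

A finite automaton can decide from the annotations whether $(s,e)\in S$. If $s=e$, it reads the first item. If $s<e$, it reads the class of $s$, updates it at each position strictly between $s$ and $e$, and consults the last item at $e$. It rejects if $s>e$. Let $\mathrm{code}_k$ be the translation of this automaton to MSO. ∎

The next lemma is the core of the argument. At a cut, we treat the non-crossing intervals of the *closure* as given, although we know nothing about them. The six permitted operators can only inspect these intervals through unary predicates and pointers. Lemma 3 holds for all pointer words, so the resulting bound does not depend on what those intervals are.

**Lemma 5.** *Let $C$ be a set of inclusive rules without **meet** and **overlap**, and let $k_0\in\mathbb N$. One can compute a $k$ such that, for all $n$, the $C$-closure of every pool over $\{1,\dots,n\}$ of width at most $k_0$ has width at most $k$.*

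*Proof.* Fix such a pool $\pi$, its closure $\pi^*$, and a cut $c$. We build a pointer word on the positions, ordered by

$$c\prec c-1\prec\dots\prec1\prec c+1\prec\dots\prec n.$$

On each side of the cut, $\prec$-smaller means closer to the cut.

An *inner $X$-interval of $q$* is a non-crossing $X$-interval of $\pi^*$ whose endpoint farthest from the cut is $q$. For left $q$, it has the form $(q,e)$ with $e\le c$. For right $q$, it has the form $(s,q)$ with $s>c$. The pointer word has the following relations:

- unary predicates for the left and the right positions;
- unary predicates $A_{X,i}$ and $B_{X,i}$, for $1\le i\le k_0$, such that the crossing $X$-intervals of $\pi$ are $\bigcup_i A_{X,i}\times B_{X,i}$;
- $E_X(q)$, which holds iff $q$ has an inner $X$-interval;
- $F_X(p,q)$, which holds iff $q$ has an inner $X$-interval all of whose positions are $\succ p$.

The set $\{p:F_X(p,q)\}$ is closed downward under $\prec$ and does not contain $q$. So this structure is indeed a pointer word.

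We now define a positive system with one relation variable for each identifier. The variables $x,x'$ are always restricted to left positions and $y,y'$ to right positions, using the predicates for the two sides. The formula $\psi_Z(x,y)$ is the disjunction of $\bigvee_i(A_{Z,i}(x)\wedge B_{Z,i}(y))$ and of the formulas that Table 2 assigns to the rules of $C$ with left-hand side $Z$.

**Table 2.** The formula for $Z\leftarrow X\ \mathrm{op}\ Y$. For starred operators, take its disjunction with the formula obtained by exchanging $X$ and $Y$.

| Operator | Formula |
|---|---|
| **coincide** | $X(x,y)\wedge Y(x,y)$ |
| **during** | $Y(x,y)\wedge\exists x'\preceq x\ \exists y'\preceq y\,\big(X(x',y')\vee E_X(x')\vee E_X(y')\big)$ |
| **start**\* | $X(x,y)\wedge\big(E_Y(x)\vee\exists y'\preceq y\ Y(x,y')\big)$ |
| **finish**\* | $X(x,y)\wedge\big(E_Y(y)\vee\exists x'\preceq x\ Y(x',y)\big)$ |
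| **slice**\* | $\exists x'\succeq x\ \exists y'\succeq y\,\big((X(x,y)\wedge Y(x',y'))\vee(X(x,y')\wedge Y(x',y))\big)$ |
| **before** | $\big(E_X(x)\wedge E_Y(y)\big)\vee\exists y'\big(X(x,y')\wedge F_Y(y',y)\big)\vee\exists x'\big(F_X(x',x)\wedge Y(x',y)\big)$ |

Interpret the relation variables by arbitrary sets of crossing intervals. Call an interval *available* if it belongs to this interpretation or is a non-crossing interval of $\pi^*$. We claim that the formula of a rule holds for a crossing pair $(x,y)$ iff the rule produces $(x,y)$ from two available intervals.

- For **coincide**, both intervals equal $(x,y)$.
- For **during**, the $Y$-interval is $(x,y)$. The $X$-interval inside it crosses the cut, lies on the left, or lies on the right. These are the three disjuncts.
- For **start**, one interval is $(x,y)$. The other starts at $x$ and ends either on the left or at a right position $y'\le y$. The case of **finish** is symmetric.
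- For **slice**, the result crosses iff both intervals cross, and any two crossing intervals satisfy the condition. The result takes the $\preceq$-smaller endpoint on each side. These two endpoints come from the same interval or from different ones.
- For **before**, the intervals are $(x,e_1)$ and $(s_2,y)$ with $e_1<s_2$. Exactly one of $e_1\le c<s_2$, $c<e_1$, and $s_2\le c$ holds. These are the three disjuncts, with $y'=e_1$ in the second and $x'=s_2$ in the third.

This proves the claim. Since $\pi^*$ includes $\pi$ and is closed, induction on stages shows that the least solution contains only crossing intervals of $\pi^*$. Conversely, induction on derivations shows that it contains all of them: crossing premises belong to it by the induction hypothesis, and non-crossing premises are always available.

The signature and the system do not depend on $n$, $\pi$, or $c$. By Lemma 3, we can compute a single $N$ such that $\theta_X^N(x,y)$ always defines the crossing $X$-intervals of $\pi^*$.

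Every variable in $\theta_X^N$ is restricted to one side. In the system, the only atoms that mention both sides are those of the relation variables, and substitution has removed them. Put $\theta_X^N$ into prenex form with a matrix in disjunctive normal form, and distribute the quantifiers over the disjuncts. Each disjunct then splits as $\alpha(x)\wedge\beta(y)$, where $\alpha$ contains the left variables and $\beta$ the right ones. So each disjunct defines a rectangle, and we let $k$ be the largest number of disjuncts over all $X$. ∎

*Proof of Theorem 4.* We process the components in order and maintain MSO formulas $\varphi_X(x,y)$ that define the current pool. This is immediate for the initial pool. A rule that is not on a cycle is applied once, and Table 1 describes its results in first-order logic over the formulas $\varphi_X$.

Let $C$ be a cyclic component. Its rules are inclusive and use neither **meet** nor **overlap**. Lemma 4.1 gives a bound $k_0$ on the width of the current pool, and Lemma 5 gives a bound $k$ on the width of its $C$-closure.

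Take a tuple $\bar V_Y$ of set variables for each identifier $Y$, and consider the pool whose $Y$-intervals are defined by $\mathrm{code}_k(\bar V_Y,x,y)$. Let $\mathrm{Closed}$ be an MSO formula stating that this pool includes the current pool and is closed under $C$. Define

$$\varphi'_X(x,y)=\forall(\bar V_Y)_{Y\in\mathcal I}\,\big(\mathrm{Closed}\rightarrow\mathrm{code}_k(\bar V_X,x,y)\big).$$

Every $X$-interval of the closure satisfies $\varphi'_X$, because the closure is included in every closed superset of the current pool. Conversely, by Lemma 4.2 the closure is itself one of the pools being quantified over, so no other pair satisfies $\varphi'_X$. Thus the formulas $\varphi'_X$ define the next pool. ∎

The last maximal fragment is an easy consequence.

**Corollary 1.** *The data-free specifications without **before** are effectively regular.*

*Proof.* By Table 1, no other operator produces a non-atomic interval from atomic ones, so all intervals are atomic. On atomic intervals, **meet** acts as **coincide**, and neither **overlap** nor **slice** ever matches. Replace **meet** by **coincide** and **overlap** by **slice**, and apply Theorem 4. ∎

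We can now complete the classification.

*Proof of Theorem 1.* 1.) Satisfiability is undecidable by Theorem 2. So is equivalence, by comparison with the empty specification. For non-regularity, take transitions $\delta',\delta,\delta''$ with consecutive phases. By Lemma 1, the word $\delta'c_1^{\lambda}\delta c_1^{\rho}\delta''$ has a $\mathtt{LEFT}[\delta,1,0]$-interval iff $\lambda\ge\rho$. No finite automaton decides this.

2.) The set $O$ omits **before**, omits **unless contain**, or omits both **meet** and **overlap**. Effective regularity follows from Corollary 1, Theorem 3, or Theorem 4, respectively. Let $\varphi$ and $\varphi'$ define the $\eta_T$-intervals of two specifications. The first specification is satisfiable iff $\exists x,y\ \varphi$ is, and the two are equivalent iff $\exists x,y\ \neg(\varphi\leftrightarrow\varphi')$ is unsatisfiable. ∎

## 4 Monitoring and Universality

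Kauffman, Larsen, and Zimmermann [11] propose monitoring and universality as topics for further study. Our results apply directly to the first.

**Corollary 2.** *Suppose a data-free specification has no **before** rule, has no **unless contain** rule, or has no **meet** or **overlap** rule on a cycle. Then one can compute a deterministic finite automaton over $\Gamma$ that accepts exactly the words on which an $\eta_T$-interval is produced.*

*Proof.* Translate the sentence $\exists x,y\ \varphi(x,y)$, where $\varphi$ defines the $\eta_T$-intervals. ∎

A monitor for this verdict only needs to store a state, the current timestamp, and the set of events seen at that timestamp. Conversely, every finite automaton can be simulated without **meet** and **overlap**.

**Proposition 1.** *For every regular language $L\subseteq\Gamma^+$, there is a data-free specification without **meet** and **overlap** such that, on every word $w$, an $\eta_T$-interval ends at position $p$ iff $w_1\cdots w_p\in L$.*

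*Proof.* Take a deterministic automaton for $L$ with initial state $q_0$ and transitions written $q\cdot\gamma$. We use the abbreviations of Section 3.1. Let $P\leftarrow a$ for all $a\in\Sigma$, and let

$$\mathtt{FIRST}\leftarrow P\ \mathbf{unless\ after}\ P,\qquad\mathtt{ONE}\leftarrow P^2\setminus P^3,\qquad\mathtt{TWO}\leftarrow P^3\setminus P^4.$$

Using **coincide** and **unless contain**, define identifiers $[\gamma]$ that label exactly the intervals $(p,p)$ with $w_p=\gamma$. For all $q$ and $\gamma$, add

$$S_{q_0\cdot\gamma}\leftarrow\mathtt{FIRST}\ \mathbf{coincide}\ [\gamma],\qquad S_{q\cdot\gamma}\leftarrow\big((S_q\ \mathbf{before}\ P)\ \mathbf{coincide}\ \mathtt{TWO}\big)\ \mathbf{slice}\ [\gamma].$$

The second rule extends $(p,p)$ to $(p,p+2)$, and the only atomic interval that can be sliced with this is $(p+1,p+1)$. By induction, all $S_q$-intervals are atomic, and for $p<|w|$ the identifier $S_q$ labels $(p,p)$ iff $w_1\cdots w_p$ leads to $q$.

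Finally, add $\eta_T\leftarrow\mathtt{FIRST}\ \mathbf{coincide}\ [\gamma]$ whenever $q_0\cdot\gamma$ is accepting, and $\eta_T\leftarrow(S_q\ \mathbf{before}\ [\gamma])\ \mathbf{coincide}\ \mathtt{ONE}$ whenever $q\cdot\gamma$ is accepting. ∎

The words of even length are not first-order definable [14]. Hence Theorem 4 covers queries that are definable neither without cycles [11] nor without **unless contain** (Theorem 3).

The *universality problem* asks whether every nonempty trace produces an $\eta_T$-interval. It does not follow the dichotomy, because nothing at the first timestamp depends on later events.

**Proposition 2.** *Universality for full data-free nfer is coNP-complete.*

*Proof.* The operators **before**, **overlap**, and **slice** never produce $(1,1)$. The other inclusive operators produce it only from two intervals $(1,1)$. In an exclusive rule, only an interval $(1,1)$ can exclude $(1,1)$. By induction over the evaluation, the labels of $(1,1)$ on $w$ are therefore the same as on the one-letter word $w_1$.

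So a specification is universal iff it produces $\eta_T$ on all one-letter words. A counterexample can be guessed and then evaluated in polynomial time.

For hardness, take a propositional formula in disjunctive normal form. Let $\Sigma$ consist of its variables and one extra identifier, and define $P$ as above. Express the literal $\neg a$ by $P\setminus a$ and conjunction by **coincide**, with one rule for $\eta_T$ per disjunct. The specification is universal iff the formula is valid. ∎

## 5 Conclusion and Future Work

We have classified the operator fragments of data-free nfer. Satisfiability and equivalence are undecidable for the 384 fragments that have **before**, **unless contain**, and **meet** or **overlap**. The other 1664 fragments are effectively regular, as are all data-free specifications that keep **meet** and **overlap** out of cycles.

We have not determined the complexity of the decidable fragments. An explicit bound on the number $N$ for the systems in Table 2 would be a first step.

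One can also restrict the operators inside and outside cycles separately. By Theorem 2, no operator can be added to the six that Theorem 4 permits in cycles. Incomparable choices remain, however. For example, we do not know whether satisfiability is decidable when cycles use only **overlap**, **during**, and **slice** and all other rules are unrestricted.
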